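# COMPLETE AND EFFICIENT LEARNING FROM ENDOGENOUS DATA IN DISCOUNTED DYNAMIC ALLOCATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** An agent who maximizes discounted reward in a bandit problem with independent priors is known to abandon the best action with positive probability. We show, for Bernoulli rewards, that this conclusion is reversed under almost every prior with countably many randomly placed atoms. For every discount factor and almost every parameter value, the optimal rule then uses all actions infinitely often and uses the best one with limiting frequency 1. We also give an explicit prior under which the optimal rule, and even the myopic rule, attains the Lai–Robbins regret bound at almost every parameter value. Such priors can be arbitrarily close in total variation to an independent prior.

**KEYWORDS:** Asymptotic efficiency, complete learning, dependent priors, Diophantine approximation, multi-armed bandits.

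## 1. INTRODUCTION

Consider an agent who must take one of the actions \(a_1,\dots,a_k\), \(k\ge2\), at each stage \(t=1,2,\dots\). Action \(a_j\) pays 1 with unknown probability \(\theta_j\) and pays 0 otherwise. The agent has a prior \(\Pi\) on \((0,1)^k\) for \(\theta=(\theta_1,\dots,\theta_k)\). An allocation rule is *optimal* if it maximizes
\[
\int E_\theta\Big\{\sum_{t=1}^\infty\beta^{t-1}R_t\Big\}\,d\Pi(\theta),\tag{1.1}
\]
where \(R_t\) is the reward at stage \(t\) and \(0<\beta<1\). We also allow \(\beta=0\), in which case "optimal" means myopic at every stage. Let \(N_t(j)\) be the number of uses of \(a_j\) in the first \(t\) stages, and let \(a_{j^*}\) be the best action.

When \(\Pi\) is a product measure, the index rule of Gittins (1979) is optimal. Extending Rothschild (1974) and Banks and Sundaram (1992), Brezzi and Lai (2000) proved that learning is then incomplete. If the product prior has full support, then at every \(\theta\) with distinct coordinates the agent eventually uses a single action, and with positive probability it is not \(a_{j^*}\). The expected number of wrong choices therefore grows linearly. In contrast, the asymptotically efficient rules of Lai and Robbins (1985) satisfy
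\[
E_\theta N_t(j)\sim\frac{\log t}{I(\theta_j,\theta_{j^*})}\qquad(j\ne j^*),\tag{1.2}
\]
where \(I(y,x)=y\log(y/x)+(1-y)\log\{(1-y)/(1-x)\}\). The difference is usually explained by discounting, which limits what the agent will pay for information (cf. McLennan (1984), Easley and Kiefer (1988), Aghion, Bolton, Harris and Jullien (1991)). On this view, maximizing (1.1) and learning the best action are conflicting goals.

We show that they need not conflict, however impatient the agent is. Section 2 extends the mean and standard deviation bound of Brezzi and Lai to dependent priors, for which there is no index. Section 3 uses it to prove that learning is complete, at almost every \(\theta\), under almost every prior whose atoms are placed independently at random. Section 4 gives an explicit prior under which every optimal rule satisfies (1.2) at almost every \(\theta\), for every \(\beta\). It also shows that "almost every \(\theta\)" cannot be improved to "every \(\theta\)".

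The mechanism is as follows. An agent who keeps using one action keeps learning further digits of its mean. Under independence these digits say nothing about the other actions. Under the priors considered here they keep refuting her current hypothesis, and its successors give her reasons to try the other actions again.

## 2. A BOUND FOR OPTIMAL RULES UNDER DEPENDENT PRIORS

We write \(\theta\) for the true parameter and \(x\) for a generic value. Let \(Y_{j,1},Y_{j,2},\dots\) be the rewards from successive uses of \(a_j\), and let \(\bar Y_{j,n}\) be the average of the first \(n\). The likelihood of these \(n\) rewards, divided by its supremum, is
\[
\Lambda_{j,n}(x)=\exp\{-nI(\bar Y_{j,n},x)\},\qquad\Lambda_{j,0}\equiv1.
\]
It increases to the left of \(\bar Y_{j,n}\) and decreases to the right. When \(t\) is understood we write \(n_j=N_t(j)\). The posterior after \(t\) stages is
\[
\Pi_t(dx)\propto\prod_j\Lambda_{j,n_j}(x_j)\,\Pi(dx).
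\]
Let \(\mu_{j,t}\) and \(\sigma_{j,t}\) be the mean and standard deviation of \(x_j\) under \(\Pi_t\). The letters \(c,C\) denote positive constants that may change from line to line.

**THEOREM 1:** *For any prior, if an optimal rule uses \(a_j\) at stage \(t+1\), then*
\[
\max_i\mu_{i,t}\le\mu_{j,t}+\sigma_{j,t}\,\beta/(1-\beta).
\]

**PROOF:** The case \(\beta=0\) is trivial. For \(\beta>0\), every history that the rule can reach has positive prior probability, so its continuation is optimal for \(\Pi_t\). Let \(V\) be the optimal value for \(\Pi_t\). Let \(V_y(x)\in[0,1/(1-\beta)]\) be the value, at parameter \(x\), of the rule followed after \(a_j\) yields \(y\). Then
\[
\begin{aligned}
V&=\mu_{j,t}+\beta\int\{x_jV_1+(1-x_j)V_0\}\,d\Pi_t\\
&=\mu_{j,t}+\beta\int\{\mu_{j,t}V_1+(1-\mu_{j,t})V_0\}\,d\Pi_t+\beta\int(x_j-\mu_{j,t})(V_1-V_0)\,d\Pi_t .
\end{aligned}
\]
Either continuation could be started at once, so \(\int V_y\,d\Pi_t\le V\). Hence \((1-\beta)V\le\mu_{j,t}+\sigma_{j,t}\beta/(1-\beta)\). Using \(a_i\) forever shows that \((1-\beta)V\ge\mu_{i,t}\). ∎

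This is the only property of optimal rules that we shall use.

Fix \(\beta\) and a vector \(\theta\) with distinct coordinates. Choose \(\gamma>0\) so that \(2\gamma\{2+\beta/(1-\beta)\}<\min_{i\ne j}|\theta_i-\theta_j|\). Say that \(a_j\) is *located* at time \(t\) if
\[
\Pi_t\{|x_j-\theta_j|>\gamma\}\le\gamma^2.
\]
In that case \(|\mu_{j,t}-\theta_j|\) and \(\sigma_{j,t}\) are at most \(2\gamma\). Theorem 1 therefore gives:

(2.1) *If two actions are located at time \(t\), the worse one is not used at stage \(t+1\).*

We shall also use the standard inequalities
\[
2(y-x)^2\le I(y,x)\le(y-x)^2/\{x(1-x)\}.\tag{2.2}
\]
Put \(\zeta_{j,n}=n(\bar Y_{j,n}-\theta_j)^2\) and \(\zeta_{j,0}=0\). By (2.2), there is an integer \(D\ge2\), depending only on \(\theta\), such that
\[
\exp\{-Dn(x-\theta_j)^2-D\zeta_{j,n}\}\le\Lambda_{j,n}(x)\le\exp\{-n(x-\theta_j)^2+2\zeta_{j,n}\}.\tag{2.3}
\]
The upper bound holds for all \(x\), and the lower bound for \(x\) in a fixed neighborhood of \(\theta_j\).

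**LEMMA 1:** *Suppose that \(\theta\) is in the support of \(\Pi\). Then, \(P_\theta\)-a.s., there is a random index \(J\) such that \(N_t(J)/t\to1\) and \(a_J\) is located at all large times.*

**PROOF:** By the strong law, \(\max_{n\le t}\zeta_{j,n}=o(t)\). Integrating the lower bound in (2.3) over small neighborhoods of \(\theta\) shows that the normalizing constant of \(\Pi_t\) is \(e^{-o(t)}\). By the upper bound, for each \(\eta>0\) and all large \(t\), every action with \(N_t(j)\ge\eta t\) is located.

Let \(a_J\) be the best of the actions with \(\limsup N_t(j)/t>0\). Take \(0<c<\limsup N_t(J)/t\) and \(\eta<c/(k+1)\), and then a large \(t_0\) with \(N_{t_0}(J)\ge ct_0\). Suppose that \(N_s(J)\ge\eta s\) for \(t_0\le s<t\). By (2.1), a worse action can be used at such a stage \(s+1\) only if its count is below \(\eta s\). Better actions have counts \(o(t)\). Thus \(N_t(j)\le N_{t_0}(j)+\eta t+1\) for all \(j\ne J\), and
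\[
N_t(J)\ge t-(1-c)t_0-k(\eta t+1)\ge\eta t.
\]
By induction this holds for all \(t\ge t_0\). Hence \(\liminf N_t(J)/t\ge1-k\eta\), and \(\eta\) is arbitrarily small. ∎

## 3. COMPLETE LEARNING UNDER ALMOST EVERY DISCRETE PRIOR

We now show that \(J=j^*\) under a typical discrete prior. Let \(\Pi=\sum_{l\ge1}w_l\delta_{\xi_l}\), where \(w_l>0\) and \(\sum w_l=1\). The atoms \(\xi=(\xi_1,\xi_2,\dots)\) are drawn once and are known to the agent. We impose two conditions.

(C1) The \(\xi_l\) are independent, with a common density that is bounded, continuous and positive on \((0,1)^k\).

(C2) \(\sum_l w_l^\rho<\infty\) for some \(0<\rho<1\).

**THEOREM 2:** *Assume (C1) and (C2).*

*(i) Let \(\theta\) have distinct coordinates. For almost every \(\xi\), every optimal rule, for every \(\beta\in[0,1)\), satisfies*
\[
P_\theta\{N_t(j^*)/t\to1,\ \text{and }N_\infty(j)=\infty\text{ for all }j\}=1.
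\]
*Consequently, for almost every \(\xi\), this holds at Lebesgue-almost every \(\theta\).*

*(ii) For almost every \(\xi\), if \(\theta\) is an atom of \(\Pi\), then every optimal rule eventually uses only \(a_{j^*}\), \(P_\theta\)-a.s.*

The main step concerns the atoms alone. Fix \(\theta\), an index \(i\), and a small \(\delta>0\). Call \(\xi_l\) *near* if all its coordinates are within \(\delta\) of those of \(\theta\), and *far* otherwise. Let \(d_l=|\xi_{l,i}-\theta_i|\), and for integers \(m\ge0\) put
\[
A(m)=\sum_{\rm near}w_le^{-Dmd_l^2},\qquad B(m)=\sum_{\rm far}w_le^{-md_l^2},\qquad U(m)=\log\frac{A(m)}{B(m)}.
\]
Apart from sampling error, \(U(m)\) is a lower bound for the log odds on the near atoms after \(m\) uses of \(a_i\) alone. For \(m\ge3\) let
\[
H(m)=\max\Big\{\log\log m,\ \max_{n\le m}(-U(n))\Big\}.
\]
The next lemma says that the swings of belief toward the truth are infinitely often comparable to all earlier swings away from it. It is essential that its constant does not depend on \(\delta\).

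**LEMMA 2:** *For almost every \(\xi\), \(\limsup_{m\to\infty}U(m)/H(m)\ge1/4\).*

**PROOF:** Here \(P\) refers to the law of \(\xi\). Let \(F_{\rm near}(r)=P\{\xi_l\text{ is near},\,d_l\le r\}\), and define \(F_{\rm far}\) likewise. By (C1), and since \(k\ge2\), both functions are continuous and satisfy
\[
c_0r\le F(r)\le r/c_0\qquad(0\le r\le1)\tag{3.1}
\]
for some \(c_0\in(0,1)\). In particular, \(\log A(m)\) and \(\log B(m)\) are a.s. finite and \(o(m)\).

For a large integer \(g\), let
\[
\tau=\inf\{m:U(m)\le-g\},\qquad L=e^{2g},\qquad M=\exp(e^{3g}).
\]
No constant below depends on \(g\).

*Step 1: \(P\{\tau\le M\}\ge c\).* Put \(h_l=\log(1/w_l)\) and
\[
\phi(u)=\sum_l\sqrt{(u-h_l)^+},\qquad\Phi(u)=\int_0^\infty\phi(u+v)e^{-v}\,dv.
\]
By (C2), \(\phi(u)\le Ce^{\rho u}\). Since \(\min(1,e^{-y})=\int_0^\infty1_{\{v>y\}}e^{-v}dv\), (3.1) gives
\[
P\{A(m)>e^{-u}\}\le\sum_lE\big[1_{\{\xi_l\text{ near}\}}\min(1,e^{u-h_l-md_l^2})\big]\le\frac{\Phi(u)}{c_0\sqrt m}.
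\]
Thus, with \(m(u)=\lceil4c_0^{-4}\Phi(u+g)^2\rceil\), we have \(P\{A(m(u))>e^{-u-g}\}\le c_0/2\). Also \(m(u)\le M\) for \(u\le L\).

Suppose that nonrandom numbers \(u_l\in[h_l,L]\) are assigned to finitely many indices \(l\). Put \(r_l=\{(u_l-h_l)/m(u_l)\}^{1/2}\le1\) and \(R=\sum r_l\). Let \(\Omega_l\) be the event that \(\xi_l\) is far and \(A(m(u_l))\le e^{-u_l-g}\). Then \(P(\Omega_l)\ge c_0/2\), so \(\sum r_l1_{\Omega_l}\ge c_0R/4\) with probability at least \(c_0/4\).

If \(\Omega_l\) occurs and \(d_l\le r_l\), then \(B(m(u_l))\ge e^{-u_l}\), and hence \(\tau\le M\). Condition on which atoms are near and on their positions. This determines every \(\Omega_l\). For the far atoms, the events \(\{d_l\le r_l\}\) remain independent, with probabilities at least \(c_0r_l\). Therefore
\[
P\{\tau\le M\}\ge(c_0/4)\{1-\exp(-c_0^2R/4)\}.
\]
It remains to choose the \(u_l\) so that \(R\ge c\).

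Fix \(b\in(\rho,1)\) and \(u_0\) with \(\phi(u_0)>0\). Call \(u\ge u_0\) *regular* if \(\phi(u+v)\le e^{bv}\phi(u)\) for all \(v\ge0\). At a regular point,
\[
\Phi(u)\le C\phi(u),\qquad\Phi(u+g)\le Ce^g\phi(u).\tag{3.2}
\]
The function \(\Psi(u)=\max_{v\ge u}\{\log\phi(v)-bv\}\) is nonincreasing, and it is \(b\)-Lipschitz because \(\phi\) is nondecreasing. It is locally constant off the regular points, and \(\Psi(L)\le C-(b-\rho)L\). So the regular points in \([u_0+g,L]\) have Lebesgue measure at least \(cL\). Select at least \(cL/g\) of them, spaced at least \(g\) apart.

If a selected point \(v\) has \(\phi(v)\le2\phi(v-g)\), take \(u_l=v-g\) whenever \(h_l\le v-g\). Then \(R\ge c\phi(v-g)/\Phi(v)\ge c\) by (3.2).

Otherwise \(\phi\) doubles between successive selected points. Keeping every \(3g\)-th one gives at least \(cL/g^2\) regular points \(v_1<v_2<\cdots\) with \(\phi(v_{s+1})\ge8^g\phi(v_s)\). Take \(u_l=v_{s+1}\) when \(v_s<h_l\le v_{s+1}\). The indices with \(h_l\le v_s\) number at most \(\phi(v_s+1)\le e\phi(v_s)\). Their contribution to \(\phi(v_{s+1})\) is thus at most \(e\sqrt L\,\phi(v_s)\le\phi(v_{s+1})/2\). By (3.2), each \(s\) contributes at least \(ce^{-g}\) to \(R\). Hence \(R\ge ce^g/g^2\), which completes Step 1.

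*Step 2: exchanging near and far.* Let \(z\) be a median of \(B(\tau)\) given \(\tau\le M\). We show that, for suitable constants \(K\) and \(\kappa>0\), the following events both have probability at least \(c\):
\[
\begin{aligned}
E_1&=\{\text{for every }m,\ U(m)>-g\text{ or }B(m)\le z\},\\
E_2&=\{\text{for some }m\le KM,\ U(m)\ge g+\log\kappa\text{ and }A(m)\ge\kappa z\}.
\end{aligned}
\]
Since \(B\) is decreasing, \(E_1\) contains \(\{\tau\le M,\,B(\tau)\le z\}\), and Step 1 applies.

For \(E_2\), describe each atom by its type (near or far) and by \(s=F_{\rm type}(d_l)\). This pair has Lebesgue distribution on two disjoint intervals, each of length at least \(c_0\), and \(c_0s\le d_l\le s/c_0\). Choose an integer \(K\ge Dc_0^{-4}\), and then \(\lambda\in(0,c_0]\) with \(DK\lambda^2\le c_0^4\). Transform the atoms independently as follows.

- A near atom with \(s\le c_0\) becomes far, with the same \(s\).
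- A far atom is marked with probability \(\lambda\). If marked, it becomes near and \(s\) is replaced by \(\lambda s\).
- Every other atom is redrawn uniformly from the part of the two intervals not covered by the images of these two maps.

Both maps preserve measure, so the new configuration has the same law as the old. Its sums satisfy
\[
A'(Km)\ge\sum_{\rm marked}w_le^{-md_l^2},\qquad B'(Km)\le A(m)+e^{-m}.
\]
The term \(e^{-m}\) accounts for the redrawn far atoms, whose distances are at least \(c_0^2\).

Given the old configuration, the marked sum at \(m=\tau\) has mean \(\lambda B(\tau)\) and is at most \(B(\tau)\). It is therefore at least \(\lambda B(\tau)/2\) with probability at least \(\lambda/2\). Moreover, \(P\{\tau<\infty,\,e^{-\tau}>A(\tau)\}\to0\) as \(g\to\infty\), because \(\tau\to\infty\) and \(\log A(m)=o(m)\) a.s. Since \(P\{\tau\le M,\,B(\tau)\ge z\}\ge c\), the new configuration lies in \(E_2\), with \(m=K\tau\) and \(\kappa=\lambda/4\), with probability at least \(c\).

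*Step 3: combining the events.* Encode a near atom by \(1/d_l\) and a far atom by \(-1/d_l\). Each \(A(m)\) is nondecreasing, and each \(B(m)\) is nonincreasing, in these independent real variables. Thus \(E_1\) and \(E_2\) are increasing events. The inequality of Harris (1960) for such events gives \(P(E_1\cap E_2)\ge P(E_1)P(E_2)\ge c\).

On \(E_1\cap E_2\), take \(m\) as in \(E_2\). For \(n\le m\), either \(-U(n)<g\), or \(B(n)\le z\le A(m)/\kappa\le A(n)/\kappa\). Hence, for large \(g\),
\[
\max_{n\le m}(-U(n))\le g,\qquad\log\log(KM)\le3g+1,\qquad U(m)\ge g+\log\kappa.
\]
With probability at least \(c\) this occurs for infinitely many \(g\), and then \(\limsup U/H\ge1/4\).

Finally, deleting finitely many atoms a.s. changes \(U(m)\) by \(o(1)\), since their terms decay exponentially. As \(H(m)\to\infty\), this does not change the limit superior. Kolmogorov's zero-one law completes the proof. ∎

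**PROOF OF THEOREM 2:** Fix \(\xi\) such that the atoms are dense and Lemma 2 holds for every \(i\) and every small rational \(\delta\). This condition does not involve \(\beta\) or the rule. Given \(\beta\), put \(C_1=8D/\gamma^2\) and choose such a \(\delta\) with \(2kDC_1\delta^2\le1/10\). We work on the event \(\{J=i\}\) of Lemma 1 and show that \(i=j^*\) a.s.

Write \(m=N_t(i)\) and \(\bar n=\max_{j\ne i}N_t(j)\). There is an a.s. finite \(Z\) with \(\zeta_{j,n}\le\delta^2n+Z\) for all \(j,n\). Apply the lower bound in (2.3) to the near atoms. For the far atoms, apply the upper bound or the bound \(\Lambda\le1\). This gives
\[
\Pi_t\{\text{far atoms}\}\le e^{\Delta_t},\qquad\Pi_t\{|x_j-\theta_j|>\gamma\}\le e^{\Delta_t-\gamma^2n_j}\quad(j\ne i),\tag{3.3}
\]
where
\[
\Delta_t=-U(m)+2D\zeta_{i,m}+2kD(\delta^2\bar n+Z).
\]
By the law of the iterated logarithm, \(\zeta_{i,m}\le H(m)\) for large \(m\). If \(n_j=\bar n\ge C_1H(m)\), it follows that \(\Delta_t-\gamma^2n_j\le-DH(m)+2kDZ\). Such an action \(a_j\) is therefore located when \(t\) is large.

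We claim that
\[
\bar n\le C_1H(m)+1\quad\text{whenever }t\text{ is large and }a_i\text{ is used at stage }t+1.\tag{3.4}
\]
Suppose not, and let \(a_j\), \(j\ne i\), be the first action whose count reached \(\bar n\). Both \(a_i\) and \(a_j\) are located at time \(t\), so \(\theta_j<\theta_i\) by (2.1). Now consider the time just before the \(\bar n\)-th use of \(a_j\). This time is also large, and \(a_j\) then had the largest count among the actions other than \(a_i\). Since \(H\) is nondecreasing, both actions were located then too. The use of \(a_j\) contradicts (2.1), proving (3.4).

By Lemma 2 there are \(m_r\to\infty\), not depending on the rewards, with \(U(m_r)\ge H(m_r)/5\). Since \(E_\theta\zeta_{i,m}\le1/4\), Fatou's lemma shows that \(\zeta_{i,m_r}\) is a.s. bounded along a subsequence. Along it, just before the \((m_r+1)\)-th use of \(a_i\), (3.4) gives
\[
\Delta_t\le-H(m_r)/5+H(m_r)/10+O(1)\to-\infty.
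\]
By (3.3), all actions are then located. Since \(a_i\) is used, (2.1) forces \(i=j^*\).

To see that \(N_\infty(j)=\infty\), apply this result to the vector \(\theta'\) obtained by replacing \(\theta_j\) with \((1+\theta_{j^*})/2\). It gives \(P_{\theta'}\{N_\infty(j)=n\}=0\) for each finite \(n\). This event involves only the first \(n\) rewards of \(a_j\), so it is \(P_\theta\)-null as well. The conditions imposed on \((\theta,\xi)\) are jointly measurable, and Fubini's theorem completes (i).

For (ii), all coordinates of all atoms are a.s. distinct. Some action is used infinitely often, and the limit of its sample means identifies the atom. By martingale convergence \(\Pi_t\{\theta\}\to1\), and (2.1) applies. ∎

**EXAMPLE 1:** Let \(\Pi\) be drawn from the Dirichlet process whose parameter is \(\alpha\) times the uniform distribution on \((0,1)^k\). In the representation of Sethuraman (1994), the atoms are i.i.d. uniform and independent of the weights, and \(Ew_l^{1/2}\) decays geometrically. So Theorem 2 applies to almost every such prior, for every \(\alpha>0\). As \(\alpha\to\infty\), these priors converge weakly in probability to the uniform prior, under which learning is incomplete at every \(\theta\) with distinct coordinates.

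## 4. ASYMPTOTIC EFFICIENCY OF THE OPTIMAL ALLOCATION RULE

We next construct a prior under which the agent experiments at exactly the rate (1.2). Let \(q(x)\) be the denominator of a rational number \(x\) in lowest terms. Note that \(\sum_{0<x<1}q(x)^{-3}<1\). For rational points of \((0,1)^k\) define
\[
\pi(x)=\prod_jq(x_j)^{-3}\prod_{i<j}q(x_i\vee x_j)^{-4},\tag{4.1}
\]
where \(\vee\) denotes the maximum.

After \(n\) uses of an action, beliefs about its mean typically rest on fractions with denominators near \(n^{1/4}\). The second product in (4.1) then multiplies by about \(1/n\) the odds that this action beats any given rival. The rival is tried again until the likelihood that it is better also falls to about \(1/n\).

We shall use the following condition.

(C3) For each \(j\) and each \(\epsilon>0\), \(\inf_{x\in\mathbb Q}q(x)^{2+\epsilon}|\theta_j-x|>0\).

By the Borel–Cantelli lemma, (C3) holds for almost every \(\theta\). By Roth (1955), it holds whenever all \(\theta_j\) are irrational algebraic numbers.

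**THEOREM 3:** *Let \(\Pi\) be a prior on the rational points such that \(\Pi\{x\}/\pi(x)\) is bounded away from 0 and \(\infty\). Let \(\theta\) have distinct irrational coordinates. Then for every \(\beta\in[0,1)\), every optimal rule and every \(j\ne j^*\),*

*(i) \(N_t(j)=O(\log t)\), \(P_\theta\)-a.s.;*

*(ii) \(E_\theta N_t(j)\sim(\log t)/I(\theta_j,\theta_{j^*})\) if (C3) also holds.*

Let \(W_{j,n}\) be the closed interval with center \(\theta_j\) and radius \(2n^{-1/2}\log n\). Call \(n\) *typical* for \(a_j\) if \(|\bar Y_{j,n}-\theta_j|\le n^{-1/2}\log n\). By Hoeffding's inequality, this fails with probability at most \(2e^{-2\log^2n}\).

**LEMMA 3:** *Assume (C3) and fix a small \(\epsilon>0\). For all large \(n\):*

*(a) Every rational \(x\in W_{j,n}\) has \(q(x)\ge n^{1/4-\epsilon}\), and \(\sum_{x\in W_{j,n}}q(x)^{-3}\le n^{-3/4+4\epsilon}\).*

*(b) If \(n\) is typical for \(a_j\), some rational \(x\in W_{j,n}\) has \(q(x)\le n^{1/4+\epsilon}\) and \(\Lambda_{j,n}(x)\ge c\).*

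**PROOF:** The first assertion follows directly from (C3). Distinct fractions with denominators below \(2Q\) are at least \(1/(4Q^2)\) apart, so \(W_{j,n}\) contains at most \(1+16Q^2n^{-1/2}\log n\) of them. Summing over the ranges \(Q\le q<2Q\), with \(Q=2^rn^{1/4-\epsilon}\) and \(r\ge0\), proves (a).

For (b), Dirichlet's approximation theorem gives a fraction \(x\) with \(q=q(x)\le n^{1/4+\epsilon}\) and \(|\bar Y_{j,n}-x|\le q^{-1}n^{-1/4-\epsilon}\). If \(q<n^{1/4-\epsilon}\), then \(q^2|\theta_j-x|\le n^{-2\epsilon}(1+\log n)\), contradicting (C3). Hence \(|\bar Y_{j,n}-x|\le n^{-1/2}\), and (2.2) applies. ∎

**PROOF OF THEOREM 3:** Take \(j^*=1\). Up to bounded factors, \(\Pi_t\) is the normalization of
\[
\nu_t(x)=\pi(x)\prod_i\Lambda_{i,n_i}(x_i).
\]
Let \(y_i=(S_i+1)/(n_i+2)\), where \(S_i\) is the number of successes of \(a_i\) so far. By (2.2), \(\Lambda_{i,n_i}(y_i)\ge e^{-1}\). Thus, if all counts are at most \(s\), then \(\nu_t(y_1,\dots,y_k)\ge cs^{-p}\), where \(p=3k+2k(k-1)\). Consequently
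\[
\Pi_t\{|x_i-\bar Y_{i,n_i}|>u\}\le Cs^pe^{-2n_iu^2}.\tag{4.2}
\]
Put \(C_0=2(p+3)/\gamma^2\). By (4.2):

(4.3) *If \(s\) is large, all counts are at most \(s\), \(n_i\ge C_0\log s\) and \(|\bar Y_{i,n_i}-\theta_i|\le\gamma/2\), then \(a_i\) is located.*

*Step 1: a logarithmic bound.* The derivative of \(\log\Lambda_{i,m}(x)\) is at most \(m/\{x(1-x)\}\) in absolute value. So for each \(j\ne1\) we can fix a rational \(z_j\in(\theta_j,\theta_1)\) so close to \(\theta_j\) that
\[
\Lambda_{1,m}(x)\le n^{1/4}\Lambda_{1,m}(z_j)\quad\text{if }m\le C_0\log n\text{ and }|x-\theta_j|\le z_j-\theta_j.\tag{4.4}
\]
For \(u\le z_j\) we have \(I(u,\theta_1)\ge I(u,z_j)+I(z_j,\theta_1)\) and \(I(u,z_j)\le I(0,z_j)\). Hence there is \(\kappa>1\) with \(I(u,\theta_1)\ge\kappa I(u,z_j)\) for all such \(u\) and \(j\). Choose \(\epsilon>0\) with \(\kappa(1-5\epsilon)>1\).

Let \(Q_n\) be the least denominator of a rational in \(\bigcup_jW_{j,n}\). Since the \(\theta_j\) are irrational, \(Q_n\to\infty\). Let \(G_n\) be the event that:

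1. \(n\) is typical for every action;
2. \(|\bar Y_{1,m}-\theta_1|\le\gamma/2\) for all \(m\ge C_0\log n\);
3. \(\Lambda_{1,m}(x)\le Q_n^{4-\epsilon}\Lambda_{1,m}(z_j)\) for all \(m\le C_0\log n\), \(j\ne1\) and \(x\le z_j\).

The first two conditions fail with probability \(O(n^{-3})\). The inequality in the third is automatic when \(\bar Y_{1,m}\ge z_j\), which a.s. holds for all but finitely many \(m\). Thus \(G_n\) a.s. occurs for all large \(n\).

Under (C3), Lemma 3(a) gives \(Q_n^{4-\epsilon}\ge n^{1-5\epsilon}\). Failure of the third condition then requires, for some \(m\le C_0\log n\), that \(\bar Y_{1,m}<\theta_1\) and \(mI(\bar Y_{1,m},\theta_1)>\kappa(1-5\epsilon)\log n\). By Chernoff's bound this has probability \(O(n^{-\kappa(1-5\epsilon)}\log n)\). Hence
\[
\sum_nP_\theta(G_n^c)<\infty\quad\text{under (C3)}.\tag{4.5}
\]

We claim that, for \(n\) larger than a nonrandom constant,
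\[
\max_{j\ne1}N_T(j)\le n\quad\text{on }G_n\text{ whenever }C_0\log T\le n.\tag{4.6}
\]
Otherwise, let \(t+1\le T\) be the first stage at which an inferior action, say \(a_j\), is used for the \((n+1)\)-th time. At time \(t\) all counts are at most \(s=n\vee n_1\le T\), and \(a_j\) is located by (4.3). If \(n_1\ge C_0\log n\), then \(n_1\ge C_0\log s\), so \(a_1\) is located too, contrary to (2.1). Therefore \(n_1<C_0\log n\) and \(s=n\). With \(W=W_{j,n}\), (4.2) now gives
\[
\Pi_t\{x_j\notin W\}\le1/n,\qquad\sigma_{j,t}\le3n^{-1/2}\log n.\tag{4.7}
\]

Suppose that \(x_j\in W\) and \(x_1<z_j\). If \(x_1\) is raised to \(z_j\), each factor of (4.1) involving \(x_1\) either is unchanged or becomes a constant. The factors \(q(x_1)^{-3}\) and \(q(x_1\vee x_j)^{-4}\) are of the second kind. Since all factors are at most 1,
\[
\pi(x)\le Cq(x_1)^{-3}q(x_1\vee x_j)^{-4}\,\pi(z_j,x_2,\dots,x_k).
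\]
Let \(\alpha=\Pi_t\{x_j\in W,\,x_1\ge z_j\}\). Multiply the last inequality by the likelihood and sum over \(x\). The third condition in \(G_n\) and (4.4) give, respectively,
\[
\Pi_t\{x_j\in W,\,x_1\le x_j\}\le CQ_n^{-\epsilon}\alpha,\qquad\Pi_t\{x_j\in W,\,x_j<x_1<z_j\}\le Cn^{1/4}\alpha.
\]
Together with (4.7), these imply \(\alpha\ge cn^{-1/4}\), and then
\[
\mu_{1,t}-\mu_{j,t}\ge\tfrac12(z_j-\theta_j)\alpha-CQ_n^{-\epsilon}\alpha-n^{-1}\ge cn^{-1/4}.
\]
By (4.7), this contradicts Theorem 1. Thus (4.6) holds. It follows that a.s. \(N_t(j)\le\lceil C_0\log t\rceil\) for all \(j\ne1\) and all large \(t\), which proves (i). Under (C3), (4.5) and (4.6) also give
\[
E_\theta\big(N_t(j)-\lceil C_0\log t\rceil\big)^+\to0.\tag{4.8}
\]

*Step 2: the sharp constant.* Assume (C3), and fix \(j\ne1\) and \(\eta>0\). Almost surely, for large \(t\), the count \(n_1=t-O(\log t)\) is typical for \(a_1\). With \(W=W_{1,n_1}\), (4.2) gives \(\Pi_t\{x_1\notin W\}\to0\), so \(a_1\) is located. We show that \(a_j\) is located at every large \(t\) with
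\[
n_j\ge(1+\eta)(\log t)/I(\theta_j,\theta_1).\tag{4.9}
\]
Let \(\epsilon>0\) now be arbitrarily small. The constants in the exponents \(O(\epsilon)\) below depend only on \(k\).

For \(i\ge2\), put \(\lambda_i=\sup_{x\ge\theta_1}\Lambda_{i,n_i}(x)\) and \(b_i=t^{-1}+\lambda_i\). Let \(x_1\in W\). If \(x_i<\theta_1\), then \(x_1\vee x_i\in W\) and Lemma 3(a) applies. If \(x_i\ge\theta_1\), then \(\Lambda_{i,n_i}(x_i)\le\lambda_i\). In either case,
\[
q(x_1\vee x_i)^{-4}\Lambda_{i,n_i}(x_i)\le t^{O(\epsilon)}b_i.\tag{4.10}
\]
By (4.9) and the strong law, \(\lambda_j\le t^{-1-\eta/2}\), and \(\Lambda_{j,n_j}(x_j)\le e^{-\gamma^2n_j}\) when \(|x_j-\theta_j|>\gamma\). For \(i=j\) and such \(x_j\), the bound (4.10) therefore improves by a factor \(t^{-c_1}\), where \(c_1>0\) does not depend on \(\epsilon\). Summing over \(x\) and using Lemma 3(a) again,
\[
\nu_t\{x_1\in W,\ |x_j-\theta_j|>\gamma\}\le t^{-3/4-c_1+O(\epsilon)}\prod_{i\ge2}b_i.\tag{4.11}
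\]

We bound the total mass of \(\nu_t\) from below by that of one point. Choose \(x_1\) by Lemma 3(b). Fix a rational \(z\in(\theta_1,1)\) so close to \(\theta_1\) that each \(\log\Lambda_{i,n_i}\), \(i\ge2\), varies by at most \(\epsilon\log t\) on \([\theta_1,z]\). This is possible because \(n_i\le\lceil C_0\log t\rceil\). Set \(x_i=y_i\) if \(\lambda_i\le1/t\), and \(x_i=y_i\vee z\) otherwise. Then \(q(x_i)=O(\log t)\).

In the first case, the left side of (4.10) is at least \(e^{-1}t^{-1-4\epsilon}\). In the second case \(x_i>x_1\), and \(\Lambda_{i,n_i}(x_i)\ge t^{-\epsilon}\lambda_i\). Indeed, this likelihood is at least \(e^{-1}\) if \(n_i=0\), if \(y_i\ge z\), or if \(\bar Y_{i,n_i}\ge z\). Otherwise the supremum \(\lambda_i\) is attained in \([\theta_1,z]\).

In both cases, the left side of (4.10) is at least \(t^{-O(\epsilon)}b_i\). Hence
\[
\nu_t(x)\ge t^{-3/4-O(\epsilon)}\prod_{i\ge2}b_i.
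\]
Comparing with (4.11) for small \(\epsilon\) shows that \(a_j\) is located.

By (2.1), \(a_j\) is not used at large times satisfying (4.9). Since \(\eta\) is arbitrary, \(\limsup N_t(j)/\log t\le1/I(\theta_j,\theta_1)\) a.s. By (4.8) and Fatou's lemma, the same bound holds for \(E_\theta N_t(j)\).

*Step 3: the matching lower bound.* This is the argument of Lai and Robbins. Obtain \(\theta'\) from \(\theta\) by raising \(\theta_j\) above \(\theta_1\) while preserving (C3). The standard change-of-measure inequality (cf. Garivier, Ménard and Stoltz (2019)) states that
\[
I(\theta_j,\theta_j')\,E_\theta N_t(j)\ge I\big(E_\theta N_t(j)/t,\ E_{\theta'}N_t(j)/t\big).
\]
By Step 2, the two arguments on the right are within \(O(t^{-1}\log t)\) of 0 and 1, respectively. The right side is therefore at least \((1-o(1))\log t\). Letting \(\theta_j'\downarrow\theta_1\) proves (ii). ∎

**EXAMPLE 2:** For \(1\le Q\le\infty\), let
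\[
\Pi^{(Q)}\{x\}\propto\prod_jq(x_j)^{-3}\prod_{i<j}\min\{1,\,Q/q(x_i\vee x_j)\}^4.
\]
The prior \(\Pi^{(\infty)}\) is a product measure with full support. By Theorem 2 and Example 2 of Brezzi and Lai (2000), its index rule has linear expected regret at every \(\theta\) with distinct coordinates. By dominated convergence, \(\Pi^{(Q)}\to\Pi^{(\infty)}\) in total variation. Yet Theorem 3 applies for every finite \(Q\), so every optimal rule for \(\Pi^{(Q)}\) is asymptotically efficient at almost every \(\theta\).

The exceptional set in Theorem 3(i) lies in a countable union of hyperplanes. Our last result shows that exceptional hyperplanes cannot be avoided.

**THEOREM 4:** *Let \(\Pi\) be any prior that gives positive probability to the vectors with distinct coordinates, and fix an optimal rule. For \(\Pi\)-almost every such vector \(\theta\), only one action is used infinitely often, \(P_\theta\)-a.s. Moreover, there are \(i\) and \(u\in(0,1)\) such that*
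\[
P_\theta\{N_\infty(j)<\infty\text{ for all }j\ne i\}>0\quad\text{for every }\theta\text{ with }\theta_i=u.
\]

**PROOF:** Work under \(\int P_\theta\,d\Pi(\theta)\). On \(\{N_\infty(j)=\infty\}\), the observations determine \(\theta_j\), so martingale convergence gives \(\mu_{j,t}\to\theta_j\) and \(\sigma_{j,t}\to0\). By Theorem 1, any two actions used infinitely often have equal means. This proves the first assertion.

Hence, for some \(\theta\) and \(i\), the counts \(N_\infty(j)\), \(j\ne i\), take specified finite values with positive probability. This event involves only finitely many rewards from those actions. It therefore keeps positive probability when their means are changed arbitrarily within \((0,1)\). ∎

In particular, the conclusion of Theorem 2(i) fails at almost every \(\theta\) when the prior has a positive density. An agent always expects her experiments to end. Under our priors they end if the truth is one of her atoms with distinct coordinates, and they continue at almost every other parameter value. Theorems 2 and 3 are, like that of Brezzi and Lai, limit statements for fixed \(\theta\). They are not uniform in \(\theta\), and we have proved them only for Bernoulli rewards.

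Earlier results for dependent priors with densities point toward incomplete learning. They include Rothschild (1974), Banihashem, Hajiaghayi, Shin and Slivkins (2023) for myopic agents, and Kaji, Kandori and Yamamoto (2026) for a Gaussian linear model. The positive results known to us either let \(\beta\to1\) (Easley and Kiefer (1988), Fudenberg and He (2026)) or restrict the true parameter so that inferior actions reveal their own inferiority (cf. Slivkins, Xu and Zuo (2025)). Theorem 2(ii) is of this second, familiar kind. Theorems 2(i) and 3 keep \(\beta\) fixed and cover almost all of \((0,1)^k\).

The closest antecedent of Theorem 2 is Feldman (1991). Building on Freedman (1965), he showed that with infinite outcome spaces both arms of a discounted bandit can, for topologically generic priors and parameters, be used infinitely often. That effect comes from inconsistency of the posterior in an infinite-dimensional model. Here the model is finite-dimensional, and the frequency of the best action tends to 1.

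The idea of securing exploration by biasing a likelihood is due to Kumar and Becker (1982), whose bias changes with time. The balance between \(N_t(j)I(\theta_j,\theta_{j^*})\) and the logarithm of the leader's count resembles the rule of Honda and Takemura (2015). Gore and Kalyanakrishnan (2026) show that optimal regret is impossible for indices that depend only on an arm's own record and change only when that arm is used. Theorem 3 shows that the global information an efficient rule needs can be supplied by one fixed prior, with no departure from the maximization of (1.1).
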